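# FILTERED HYBRID PCA: EXACT MINIMAX ERROR IN GAUSSIAN FACTOR MODELS WITH BATCH EFFECTS OF ANY RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Centering removes batch effects from labeled observations but leaves them in unlabeled ones. Weighted hybrid PCA averages the two resulting covariance matrices, and its weight is known to be optimal only within a restricted family and for a fixed number of batches. We determine the best possible use of the two matrices. We assume Gaussian factors, white Gaussian noise, a known number of factors, and sample sizes proportional to the dimension. The unlabeled intercepts must have bounded between-population covariance and be independent of the noise and of the centered labeled sample. They may have full rank, overlap with the loading space, and depend on the unlabeled factor scores. We find the exact asymptotic minimax error over the rotations of any such instance, and give a polynomial-time estimator that attains it without knowing the instance. With $m$ labeled contrasts in dimension $p$, a single factor of strength $\theta$ is detectable exactly when $\theta^2(1+\chi^2)>\lim p/m$. Here $\chi^2$ is the divergence between two spectral measures of the unlabeled covariance matrix. For one factor, we also find the worst-case threshold under Gaussian random intercepts, and the strength at which confounded intercepts can make the unlabeled data useless.

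## 1 INTRODUCTION

Principal component analysis (PCA) recovers the loading space of a factor model when the factors are the main source of structured variation. Data assembled from several batches violate this condition. Consider observations

$$x_i=\mu_{g_i}+Uf_i+z_i\in\mathbb R^p,\qquad f_i\sim N(0,\Theta),\qquad z_i\sim N(0,I_p),$$

where $g_i$ is the population, or batch, of observation $i$. The matrix $U\in\mathbb R^{p\times r}$ has orthonormal columns, and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)\succ0$. The target is $P_s=UU^\top$, and only some of the $g_i$ are observed.

Anonymous (2027) proposed weighted hybrid PCA for this problem. It uses $\alpha S_{\rm lab}+(1-\alpha)S_{\rm mix}$, where $S_{\rm lab}$ is the within-population covariance of the labeled observations and $S_{\rm mix}$ is the covariance of the unlabeled ones. Suppose that the number of populations is fixed and that the intercepts are asymptotically orthogonal to $U$. Then the selected weight has the smallest error among weights that create no additional outlying eigenvalues.

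This leaves open how much accuracy the two matrices permit. It also leaves open what happens when the unlabeled data come from many sources. Batch effects then deform the whole spectrum of $S_{\rm mix}$, and the nuisance parameter has order $p^2$ entries. We answer both questions.

Let the columns of $X\in\mathbb R^{p\times m}$ be orthonormal within-population contrasts of the labeled observations. Let the columns of $Y\in\mathbb R^{p\times n}$ be orthonormal contrasts of the unlabeled observations. With $L=U\Theta^{1/2}$,

$$X=LF^\top+Z,\qquad Y=M+Z',\qquad M=LF'^\top+B. \tag{1}$$

Here $F,F',Z,Z'$ have independent $N(0,1)$ entries, and $B$ contains the intercept contrasts. Thus $S_{\rm lab}=XX^\top/m$, $S_{\rm mix}=YY^\top/n$, and $BB^\top/n$ is the empirical between-population covariance.

An *instance* consists of $U$ and the law of $M$. For orthogonal $O,O'$, let $\mathbb E_{O,O'}$ denote expectation with $(U,M)$ replaced by $(OU,OMO')$. Define

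$$R_p(\widehat P)=\sup_{O,O'}\mathbb E_{O,O'}\|\widehat P-OP_sO^\top\|_F^2,\qquad R_p^*=\inf_{\widehat P}R_p(\widehat P). \tag{2}$$

The infimum is over all rank-$r$ projectors computed from $(X,Y)$, possibly with randomization. These estimators may know $\Theta$ and the entire instance up to its orientation. The rotation $O'$ has no effect on an estimator that uses $Y$ only through $S_{\rm mix}$.

We show that $R_p^*$ depends asymptotically on the batch effects only through two measures. One is the spectral distribution $\rho$ of $S_{\rm mix}$. The other is its spectral measure $\nu$ in the directions $U$. A single estimator, filtered hybrid PCA, attains $R_p^*$ for every instance. It applies a nonlinear function of $S_{\rm mix}$ as a filter to $S_{\rm lab}$.

Related work has treated low-rank or isotropic nuisance variation. Li et al. (2026) remove finitely many mean-shift components, Hong et al. (2023) optimize weights for isotropic noise, and Ma et al. (2026) obtain minimax rates for transfer from a low-rank source. Exact Bayes errors are known for spiked models with a *known* prior or noise covariance (Aubin et al., 2019; Behne & Reeves, 2021; Zhang & Mondelli, 2024). Our fixed-point equation has the form familiar from that work. Our filtered operator is related to the linearized message-passing operators used there and by Yang et al. (2026).

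For rotationally invariant noise, Barbier et al. (2024) and Chen et al. (2026) derive information limits by the replica method. Dudeja et al. (2024) use the spectral measure in the signal direction and prove optimality within a class of iterative algorithms. Here the nuisance is unknown and can be aligned with the signal in any way, and the lower bound covers all estimators. The main step shows that the likelihood of $Y$ is nearly unchanged, on the exponential scale, when $U$ is rotated inside narrow spectral windows of $S_{\rm mix}$. It adapts Pfister's (1981) proof of the theorem of Mermin & Wagner (1966), with Krylov depth in place of distance on a lattice.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $[0,\Theta]=\{E:0\preceq E\preceq\Theta\}$. Calligraphic operators act on $\mathbb R^{p\times r}=\mathbb R^p\otimes\mathbb R^r$ with the Frobenius inner product. The partial trace over $\mathbb R^p$ is denoted by $\mathrm{ptr}$.

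## 2 FILTERED HYBRID PCA

For one factor, the method looks for the leading eigenvectors of $G(S_{\rm mix})S_{\rm lab}$, where $G$ is a scalar function. The best $G$ is large on the parts of the spectrum in which the factor is overrepresented. With several factors, $G$ is matrix valued. Since it is unknown, we try several candidates and combine them on held-out columns of $X$.

Draw $x_0$ uniformly from $[0,1]$. For $\delta\in\{2^{-k}:k\ge1\}$, cut $[0,\infty)$ at the squares of the points of $(x_0+\delta\mathbb Z)\cap(0,1/\delta)$. This gives *windows* $I_0,\dots,I_J$, with $J=\delta^{-2}$. Let $P_j$ be the spectral projector of $S_{\rm mix}$ for $I_j$. Given matrices $G_j,D\in[0,I_r]$ and a labeled covariance matrix $S$, set

$$\mathcal G(W)=\sum_jP_jWG_j,\qquad \mathcal A(W)=SWD,\qquad \mathcal S=\mathcal G^{1/2}\mathcal A\,\mathcal G^{1/2}. \tag{3}$$

A *configuration* is a tuple $(\delta,\eta,G_0,\dots,G_J,D)$ with rational entries and $0<\eta<1/6$. List the configurations by description length.

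*PCA within a subspace* $\mathcal V$ returns the leading $r$-dimensional eigenspace of a sample covariance matrix compressed to $\mathcal V$. If $\dim\mathcal V<r$, we first enlarge $\mathcal V$ to dimension $r$ using coordinate vectors.

**Algorithm 1** Filtered hybrid PCA

1. Set aside $\lceil\sqrt m\rceil$ columns of $X$.
2. For each of the first $\lceil m^{1/4}\rceil$ configurations:
   - Hold out a fraction $\sqrt\eta$ of the remaining columns, and form $\mathcal S$ from the others.
   - Let $\mathcal V$ be spanned by the columns of the matrices $\mathcal G^{1/2}W$, where $W$ ranges over eigenvectors of $\mathcal S$ with eigenvalue at least $1-2\eta$.
   - Run PCA within $\mathcal V$ on the held-out columns.
3. Run PCA within the sum of the resulting subspaces on the columns from Step 1. Return the projector $\widehat P_{\rm fh}$.

The cost is that of $O(m^{1/4})$ eigendecompositions of size at most $pr$.

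## 3 THEORETICAL GUARANTEES

**Assumption 1.** *$r$ and $\Theta$ are fixed, $p/m\to y\in(0,\infty)$, and $p/n\to c\in(0,\infty)$.*

**Assumption 2.** *In (1), $M$ is independent of $(F,Z,Z')$. For some constant $b$, $\mathbb P\{\|M\|\le b\sqrt n\}\to1$.*

There is no condition on the rank of $B$, its angle with $U$, or its dependence on $F'$.

**Theorem 1.** *Under Assumptions 1 and 2, $R_p(\widehat P_{\rm fh})-R_p^*\to0$ for every sequence of instances.*

**Remark 1.** The estimator is therefore asymptotically minimax over every class of instances that is closed under $(O,O')$ and satisfies Assumption 2 uniformly. Examples are classes of bounded intercept matrices defined by norm, trace or rank. At each instance, it is asymptotically at least as accurate as any rotation-equivariant function of $(S_{\rm lab},S_{\rm mix})$, including hybrid PCA with any weight. The benchmark gives no credit for structure that $O'$ destroys. At a particular instance, clustering the columns of $Y$ or using the labeled population means may do better.

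We next identify the optimal error. Let $(\lambda_i,v_i)$ be the eigenpairs of $S_{\rm mix}$.

**Assumption 3.** *The measures $p^{-1}\sum_i\delta_{\lambda_i}$ and $\sum_i(U^\top v_i)(U^\top v_i)^\top\delta_{\lambda_i}$ converge weakly in probability to deterministic limits $\rho$ and $\nu$.*

For deterministic $M$, this always holds along subsequences; see (14). Write $\nu=\Phi\,\rho+\nu_{\rm s}$, where $\nu_{\rm s}$ is singular with respect to $\rho$, and put $\Gamma(x)=\Theta^{1/2}\Phi(x)\Theta^{1/2}$. Define

$$\mathsf e(\Gamma,Q)=(I+\Gamma Q)^{-1}\Gamma,\qquad D_E=(I+\Theta-E)^{-1},\qquad \Psi(E)=\int\mathsf e\Big(\Gamma(x),\frac{I-D_E}{y}\Big)\rho(dx). \tag{4}$$

The map $\Psi$ is continuous and increasing from $[0,\Theta]$ to itself. Its iterates $\Psi^k(0)$ therefore increase to its smallest fixed point $E_*$.

**Theorem 2.** *Under Assumptions 1, 2 and 3,*

$$\lim R_p^*=\lim R_p(\widehat P_{\rm fh})=2\operatorname{tr}(\Theta^{-1}E_*).$$

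*This limit is below the trivial value $2r$ if and only if*

$$\nu_{\rm s}\ne0\qquad\text{or}\qquad \Lambda:=\sup_{A\succeq0,\ \|A\|_F=1}\int\operatorname{tr}(\Gamma A\Gamma A)\,d\rho>y .$$

*For $r=1$, the condition is*

$$\theta^2\{1+\chi^2(\nu\,\|\,\rho)\}>y, \tag{5}$$

*where $\chi^2(\nu\|\rho)=\int(\Phi-1)^2d\rho$ if $\nu_{\rm s}=0$, and $\chi^2=\infty$ otherwise.*

**Remark 2.** If $\nu=I_r\rho$, then $E_*$ is diagonal with entries $\min\{\theta_a,\ y(1+\theta_a)/(\theta_a+y)\}$. This gives the error of labeled PCA (Paul, 2007). By (5), the unlabeled data act on the threshold as if the labeled sample were $1+\chi^2$ times larger. They can help even when no single eigenvector of $S_{\rm mix}$ is correlated with the factor. The upper bound in Theorem 2 uses nothing about $Y$ except Assumption 3 and its independence from $X$.

## 4 LEAST FAVORABLE BATCH EFFECTS

We now take $r=1$, write $U=u$, and ask how harmful batch effects of a given strength $\gamma$ can be. Each unlabeled observation may come from its own population. In both results, the minimax error is taken over all estimators based on $(X,Y)$.

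### 4.1 Random intercepts

**Theorem 3.** *Under Assumption 1, let the columns of $B$ be i.i.d. $N(0,\Sigma_\mu)$ and independent of everything else. Consider the minimax error over all $u$ and all $\|\Sigma_\mu\|\le\gamma$. Its upper limit is below $2$ if*

$$\frac{\theta^2}{y}+\frac1c\left(\frac{(\theta-\gamma)_+}{1+\gamma}\right)^2>1. \tag{6}$$

*Otherwise it converges to $2$.*

At $\gamma=0$, this is the oracle threshold $\sqrt{p/(m+n)}$. The unlabeled data lower the worst-case threshold exactly when $\gamma<\sqrt y$.

The theorem also applies to $K$ fully labeled batches of fixed size $k\ge2$ with Gaussian random intercepts. Take $Y$ to be the contrasts of the batch means, scaled by $\sqrt k$. Then $m=K(k-1)$, $n=K-1$, and $\gamma$ is replaced by $k\gamma$. For $k\gamma<\sqrt y$, the optimal threshold is strictly below that of within-batch centering. This is a high-dimensional form of the recovery of inter-block information (Yates, 1940).

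### 4.2 Confounded intercepts

We now make no distributional assumption on the intercepts and let them depend on the factor scores.

**Theorem 4.** *Under Assumption 1, let $\theta>\sqrt y$. Consider the minimax error over all $u$ and all joint laws of $(F',B)$ such that $F'$ is standard Gaussian, $(F',B)$ is independent of $(F,Z,Z')$, and $\|BB^\top/n\|\le\gamma$. Set*

$$\kappa(c)=\begin{cases}4,&c\le1,\\ 4/c,&1\le c\le2,\\ c/(c-1),&c\ge2.\end{cases}$$

*If $\theta<\kappa(c)\gamma$, the minimax error converges to the error $2y(1+\theta)/\{\theta(\theta+y)\}$ of labeled PCA. If $\theta>\kappa(c)\gamma$, its upper limit is strictly smaller.*

## 5 CONCLUSION

In the Gaussian factor model with white noise, the value of an unlabeled covariance matrix is determined by how the spectral measure of the loading space differs from the overall spectrum. Filtered hybrid PCA extracts this value asymptotically, for bounded batch effects of any rank. We give no convergence rate and no numerical study. The search over filters is polynomial in the dimension but is not tuned for small samples.

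## A PROOFS FOR FILTERED HYBRID PCA

We prove four lemmas, then Theorem 2, and then the other theorems. Constants $C$ depend only on $(r,\Theta,y,c,b)$, and never on $\delta$ or $\eta$. Limits in $p$ are taken with $\delta$ and $\eta$ fixed. We abbreviate "with probability tending to one" by w.h.p.

Assumption 3 is in force until the end of the proof of Theorem 2. Fix $x_0$ such that no cut point is an atom of $\rho$ or $\nu$. This excludes only countably many values. With $p_j=\operatorname{rank}P_j$,

$$p_j/p\xrightarrow{P}w_j:=\rho(I_j),\qquad L^\top P_jL\xrightarrow{P}N_j:=\Theta^{1/2}\nu(I_j)\Theta^{1/2}. \tag{7}$$

Call a window *null* if $w_j=0$. The *ideal filter* is

$$D=(I+\Theta)^{-1},\qquad G_j=(N_j+yw_jI)^{-1}N_j,$$

with $G_j=I$ on null windows. Below, $\mathcal G,\mathcal A,\mathcal S$ are the operators (3) for this filter and $S=S_{\rm lab}$, and $\mathcal T=\mathcal G\mathcal A$.

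For invertible $\Gamma$, we have $\mathsf e(\Gamma,Q)=(\Gamma^{-1}+Q)^{-1}$. On positive semidefinite arguments, $\mathsf e$ is increasing and concave in $\Gamma$ (Anderson & Duffin, 1969), and decreasing and convex in $Q$. Also $0\preceq\mathsf e(\Gamma,Q)\preceq\Gamma$, and $\mathsf e(\Gamma,Q)\preceq Q^{-1}$ when $Q\succ0$.

For $0<t\le1$, put

$$\Psi_t(E)=\int\mathsf e\big(t\Gamma,\ (t^{-1}I-D_E)/y\big)\,d\rho .$$

Define $\Psi_{t,\delta}$ in the same way, with $\Gamma$ replaced by $\Gamma_\delta=N_j/w_j$ on each non-null $I_j$. These maps send $[0,\Theta]$ to itself, increase in $E$, and are continuous in $(t,E)$. Since $t^{-1}I-D_E\succeq t^{-1}(I-D_E)$, we have $\Psi_{t,\delta}\preceq t\Psi_{1,\delta}$.

Let $N_{\rm s}=\Theta^{1/2}\nu_{\rm s}(\mathbb R)\Theta^{1/2}$ and $Q_A=A(I+A)^{-1}/y$. The Woodbury identity gives

$$\Theta-\Psi(\Theta-A)=N_{\rm s}+\int\Gamma Q_A^{1/2}\big(I+Q_A^{1/2}\Gamma Q_A^{1/2}\big)^{-1}Q_A^{1/2}\Gamma\,d\rho. \tag{8}$$

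**Lemma 1.** *(a) $\Psi_{t,\delta}\succeq\Psi_t$.*

*(b) For $0<s<1$, let $E_s=\Theta-s(\Theta-E_*)$. Then $\Psi_{1,\delta}(E_s)\preceq E_s$ for all small $\delta$. This remains true when $y$ in $\Psi_{1,\delta}$ is replaced by any $y'$ close enough to $y$.*

*Proof.* Part (a) follows from $N_j\succeq\int_{I_j}\Gamma\,d\rho$ and Jensen's inequality.

For (b), let $A=\Theta-E_*$. The left side of (8) equals $A$, and the integrand has range $\Gamma\,\mathrm{ran}(A)$. Hence $\mathrm{ran}(A)$ contains the range of $N_{\rm s}$ and is invariant under $\Gamma(x)$ for $\rho$-almost every $x$. So $\Theta$ and all $N_j$ are block diagonal with respect to $\mathrm{ran}(A)\oplus\ker A$. On $\ker A$, the claim follows from $\Psi_{1,\delta}\preceq\Theta$. We may therefore assume $A\succ0$.

Let $\lambda=\lambda_{\min}(A)$ and $s'=s(1+\lambda)/(1+s\lambda)\in(s,1)$. Then $Q_{sA}\succeq s'Q_A$. The map $Q\mapsto\Theta-\int\mathsf e(\Gamma,Q)d\rho$ is increasing, concave, and positive semidefinite at zero. Thus $\Theta-\Psi(E_s)\succeq s'A$, so $\Psi(E_s)\prec E_s$.

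The partitions are nested and generate the Borel sets. By martingale convergence, $\Gamma_\delta\to\Gamma$ $\rho$-almost everywhere. The integrands are bounded because $Q_{sA}\succ0$. Hence $\Psi_{1,\delta}(E_s)\to\Psi(E_s)$ as $(\delta,y')\to(0,y)$. □

For the lower bound, we put independent Haar priors on $O$ and $O'$, and write $U,M$ for the rotated matrices. We may assume $\|M\|\le b\sqrt n$ surely, since conditioning on this event changes probabilities by $o(1)$. Given $Y$, the density of $U$ relative to the uniform law is proportional to $e^{\ell(U,Y)}$, where

$$\ell(U,Y)=\log\mathbb E\big[\exp\{\langle M,Y\rangle-\|M\|_F^2/2\}\,\big|\,U\big].$$

This function is convex in $Y$. For orthogonal $R,R'$, it satisfies

$$\ell(RU,RYR')=\ell(U,Y),\qquad|\ell(U,Y)-\ell(U,\tilde Y)|\le b\sqrt n\,\|Y-\tilde Y\|_*. \tag{9}$$

Put $b'=b+2+\sqrt c$, so that $\|Y\|\le b'\sqrt n$ w.h.p.

**Lemma 2.** *Suppose $\|Y\|\le b'\sqrt n$ and $1/\delta-\delta>b'$. Let $R$ be orthogonal, commute with every $P_j$, and act as the identity on windows with $p_j\le r+1$. Then, for every $U$,*

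$$|\ell(RU,Y)-\ell(U,Y)|\le Cn\sqrt\delta .$$

*Proof.* The matrices $P_jU$ and $P_jRU$ have the same Gram matrix. They are therefore related by at most $r$ reflections of $\mathrm{ran}(P_j)$. On a given set of $r$ vectors, the reflection along $v_j$ acts like the half-turn in a plane $(v_j,v_j')$, provided $v_j'$ is orthogonal to $v_j$ and to those vectors. Such a $v_j'$ exists when $p_j\ge r+2$. We can perform one reflection in every window simultaneously. At the cost of a factor $r$, it thus suffices to treat

$$R=e^{\pi\Omega_1}=e^{-\pi\Omega_1},\qquad\Omega_1=\sum_j(v_jv_j'^\top-v_j'v_j^\top),$$

where the sum is over some of the windows and $v_j,v_j'\in\mathrm{ran}(P_j)$ are orthonormal.

Round each singular value of $Y/\sqrt n$ down to the square root of the left endpoint of its window. This gives $\bar Y$ with $\|Y-\bar Y\|\le\delta\sqrt n$. We can write $\bar Y=\sum_{j\ge1}s_jT_j$, where $T_jT_j^\top=P_j$ and $T_jT_k^\top=0$ for $j\neq k$. With $\Omega_2=\sum_{j\ge1}T_j^\top\Omega_1T_j$, we have $\Omega_1\bar Y=\bar Y\Omega_2$. Set

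$$\Omega=\begin{pmatrix}\Omega_1&0\\0&\Omega_2\end{pmatrix},\qquad\mathsf Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},$$

and define $\bar{\mathsf Y}$ from $\bar Y$ likewise. Then $\Omega$ is antisymmetric, satisfies $\Omega^3=-\Omega$, and commutes with $\bar{\mathsf Y}$.

We now switch the rotation off gradually. Let $\mathcal K_l$ be spanned by the columns of $\bar{\mathsf Y}^i\Omega^a\binom U0$ for $0\le i\le l$ and $0\le a\le2$. Its dimension is at most $3r(l+1)$. Its projector $\Pi_l$ commutes with $\Omega$. It is also block diagonal, because each spanning vector lies in $\mathbb R^p$ or in $\mathbb R^n$. Put

$$k=\lceil\delta^{-1/2}\rceil,\qquad\zeta=\frac1k\sum_{l=0}^{k-1}\Pi_l,\qquad\xi=\Omega\zeta=\mathrm{diag}(\xi_1,\xi_2).$$

The matrix $\xi$ is antisymmetric, with $\|\xi\|\le1$ and rank at most $3rk$.

Consider the decomposition into $\mathcal K_0,\ \mathcal K_1\ominus\mathcal K_0,\dots,\ \mathcal K_{k-1}^\perp$. On these spaces, $\zeta$ equals $1,1-1/k,\dots,0$, and $\bar{\mathsf Y}$ is block tridiagonal. Hence $[\zeta,[\zeta,\bar{\mathsf Y}]]$ is $k^{-2}$ times the off-diagonal part of $\bar{\mathsf Y}$. That part has rank at most $6rk$ and norm at most $2b'\sqrt n$. Since $[\xi,[\xi,\bar{\mathsf Y}]]=\Omega^2[\zeta,[\zeta,\bar{\mathsf Y}]]$,

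$$\|[\xi,[\xi,\mathsf Y]]\|_*\le\frac{12rb'\sqrt n}{k}+4\|\xi\|_*\|\mathsf Y-\bar{\mathsf Y}\|\le C\sqrt{n\delta}.$$

Let $Y_t=e^{-t\xi_1}Ye^{t\xi_2}$. Taylor's formula gives $\|Y_\pi+Y_{-\pi}-2Y\|_*\le C\sqrt{n\delta}$. Since $\xi=\Omega$ on the invariant space $\mathcal K_0$, we have $e^{\pm\pi\xi_1}U=RU$. By (9) and convexity,

$$\ell(RU,Y)=\tfrac12\{\ell(U,Y_\pi)+\ell(U,Y_{-\pi})\}\ge\ell\big(U,\tfrac12(Y_\pi+Y_{-\pi})\big)\ge\ell(U,Y)-Cn\sqrt\delta .$$

As $R^2=I$, applying this to $RU$ gives the reverse inequality. □

Let $\mathbb G$ be the group of orthogonal matrices that commute with every $P_j$ and act as the identity on null windows.

**Lemma 3.** *Let $U$ be random and suppose (7) holds. Let $\mathcal D$ be a $\sigma$-field containing $\sigma(Y)$, with $(F,Z)$ independent of $(U,\mathcal D)$. Fix $\epsilon\ge0$. Suppose that w.h.p. the law of $U$ given $\mathcal D$ has a density $f$ relative to a $\mathbb G$-invariant measure, with $f(RU)\le e^{\epsilon^2m}f(U)$ for all $R\in\mathbb G$. Then every $(\mathcal D,X)$-measurable operator $\mathcal B$ with $\|\mathcal B\|\le1$ satisfies*

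$$\Big|\langle L,\mathcal B(I-\mathcal T)L\rangle-\frac1m\operatorname{tr}(\mathcal B\mathcal G)\Big|\le C\epsilon+o_p(1).$$

*Proof.* By Gaussian regression, $F=X^\top LD+\Delta$, where $\Delta$ has i.i.d. $N(0,D)$ rows and is independent of $(U,X,\mathcal D)$. With $V=XF/m$,

$$(I-\mathcal T)L=(L-\mathcal GV)+\mathcal G(X\Delta/m).$$

The contribution of the last term is conditionally centered Gaussian, with variance at most $\|X\|^2\|L\|_F^2/m^2=O_p(1/m)$.

Since $V=LF^\top F/m+ZF/m$, (7) gives

$$V^\top P_jL\xrightarrow{P}N_j,\qquad V^\top P_jV\xrightarrow{P}N_j+yw_jI.$$

On a null window, it follows that $\|P_j(L-V)\|_F=o_p(1)$. On any other window, let $P_j'$ project onto the orthogonal complement of the columns of $P_jV$ in $\mathrm{ran}(P_j)$, and put $\Xi_j=P_j'L$. The least-squares formula gives

$$P_jL-\Xi_j=P_jVG_j+o_p(1),\qquad\Xi_j^\top\Xi_j\xrightarrow{P}yw_jG_j .$$

Thus $L-\mathcal GV=\Xi+o_p(1)$ in Frobenius norm, where $\Xi=\sum_j\Xi_j$. It remains to evaluate $\langle L,\mathcal B\Xi\rangle$.

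Condition on $(\mathcal D,X,F)$. The density of $U$ is then proportional to $f(U)\exp\{m\langle L,V\rangle\}$. Let $R=(R_j)$ be Haar distributed on $\prod_jSO(\mathrm{ran}\,P_j')\subset\mathbb G$. This group fixes $V$. So the conditional law of $U$ is at most $e^{\epsilon^2m}$ times that of $RU$.

Work on the event that $\|\Xi_j\|^2\le2p_j/m$ for all non-null $j$. This event is $R$-invariant and holds w.h.p. The function $\psi(R)=\langle RL,\mathcal B(R\Xi)\rangle$ satisfies

$$|\psi(R)-\psi(\tilde R)|^2\le4\|L\|_F^2\|(R-\tilde R)\Xi\|_F^2\le C\sum_j\frac{p_j}m\|R_j-\tilde R_j\|_F^2 .$$

Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ in the Frobenius metric (Meckes, 2019, Section 5.3). After rescaling the factors, tensorization gives

$$\mathbb P_R\{|\psi-\mathbb E_R\psi|>x\}\le2e^{-mx^2/C},$$

with $C$ independent of the number of windows.

The matrix $R\Xi$ has mean zero and covariance operator $W\mapsto\sum_jP_j'W\,\Xi_j^\top\Xi_j/(p_j-r)$. Since $RL=L-\Xi+R\Xi$, we get $\mathbb E_R\psi=m^{-1}\operatorname{tr}(\mathcal B\mathcal G)+o_p(1)$. Here null windows contribute $o_p(1)$ to the normalized trace. The mean $\mathbb E_R\psi$ is constant on orbits. Taking $x=\sqrt C\epsilon+m^{-1/4}$ makes $2e^{\epsilon^2m}e^{-mx^2/C}$ tend to zero, which proves the claim. □

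As a product of two positive semidefinite operators, $\mathcal T$ is diagonalizable, with the same eigenvalues as $\mathcal S$. For $\varphi(x)=\varphi(0)+x\tilde\varphi(x)$, checking on polynomials gives

$$\varphi(\mathcal T)=\varphi(0)I+\mathcal G^{1/2}\tilde\varphi(\mathcal S)\mathcal G^{1/2}\mathcal A,\qquad\varphi(\mathcal T)\mathcal G=\mathcal G^{1/2}\varphi(\mathcal S)\mathcal G^{1/2}=\mathcal G\varphi(\mathcal T)^*. \tag{10}$$

Hence $\int\varphi\,d\sigma_p=m^{-1}\mathrm{ptr}\{\varphi(\mathcal T)\mathcal G\}$ defines a measure $\sigma_p$ with positive semidefinite $r\times r$ values. For $0<\eta\le1/2$, set

$$g(x)=\mathbf 1\{x<1-\eta\},\qquad h(x)=\frac{g(x)}{1-x},\qquad L_\eta=g(\mathcal T)L=h(\mathcal T)(I-\mathcal T)L,$$

with $h(1)=0$. W.h.p., $\|\mathcal A\|\le C$. Then (10) gives $\|g(\mathcal T)\|\le C$ and $\|h(\mathcal T)\|\le C/\eta$.

**Lemma 4.** *Suppose that (7) holds and $(F,Z)$ is independent of $(U,Y)$.*

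*(a) For each unit $a\in\mathbb R^r$, both $\langle La,L_\eta a\rangle$ and $\|L_\eta a\|^2$ equal $a^\top(\int h\,d\sigma_p)a+o_p(1)$.*

*(b) W.h.p., $\mathcal S$ has at most $C\eta m$ eigenvalues in $[1-\eta,\infty)$.*

*(c) $\sigma_p$ converges weakly in probability to a deterministic measure $\sigma$ carried by $[0,1)$. For $0<t<1$, the matrix $E(t)=\int t(1-tx)^{-1}\sigma(dx)$ belongs to $[0,\Theta]$ and satisfies $E(t)=\Psi_{t,\delta}(E(t))$.*

*Proof.* All quantities are unchanged when $(U,X)$ is replaced by $(RU,RX)$ with $R\in\mathbb G$. Taking $R$ Haar distributed given $Y$, we may apply Lemma 3 with $\epsilon=0$.

For (a), let $\mathcal R(W)=Waa^\top$. Apply Lemma 3 to $\mathcal Rh(\mathcal T)$ and to $g(\mathcal T)^*\mathcal Rh(\mathcal T)$. The two traces agree by (10) and $hg=h$.

For (b), take $\mathcal B=\mathcal A(1-g)(\mathcal T)$. We have $\mathcal A\varphi(\mathcal T)=\mathcal A^{1/2}\varphi(\mathcal A^{1/2}\mathcal G\mathcal A^{1/2})\mathcal A^{1/2}$ and $(1-g(x))(1-x)\le\eta$. So the inner product in Lemma 3 is at most $C\eta$. The trace equals $\operatorname{tr}\{\mathcal T(1-g)(\mathcal T)\}$, which is at least half the number of eigenvalues in question.

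For (c), first take $t$ small and put $\mathcal Q=t(I-t\mathcal T)^{-1}\mathcal G$. Then $\|\mathcal Q\|\le2t$ w.h.p. Define

$$E_{p,j}=m^{-1}\mathrm{ptr}(P_j\mathcal Q),\qquad E_p=\sum_jE_{p,j}=\int\frac{t}{1-tx}\,\sigma_p(dx).$$

Replacing $X$ by $Z$ changes $\mathcal Q$ by bounded rank, so it changes these matrices by $O_p(1/m)$. After this replacement, $\mathcal A=m^{-1}\sum_i\mathsf z_iD\mathsf z_i^\top$, where $\mathsf z_i=z_i\otimes I_r$ and $z_i$ is column $i$ of $Z$. Let $\mathcal Q_i$ be $\mathcal Q$ with term $i$ omitted. The Woodbury identity gives

$$\frac1m\mathrm{ptr}(P_j\mathcal A\mathcal Q)=\frac1m\sum_iD\Big(I-\frac{\mathsf z_i^\top\mathcal Q_i\mathsf z_i}{m}D\Big)^{-1}\frac{\mathsf z_i^\top\mathcal Q_iP_j\mathsf z_i}{m}.$$

By Gaussian quadratic-form concentration and the rank bound, the two quadratic forms are $E_p+o_p(1)$ and $E_{p,j}+o_p(1)$, uniformly in $i$. The identity $\mathcal Q=t\mathcal G+t\mathcal G\mathcal A\mathcal Q$ therefore yields

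$$E_{p,j}=tyw_jG_j+tG_jD_{E_p}E_{p,j}+o_p(1).$$

Solving and summing,

$$E_p=ty\sum_jw_j(I-tG_jD_{E_p})^{-1}G_j+o_p(1)=\Psi_{t,\delta}(E_p)+o_p(1).$$

For small $t$, this map is a contraction on $[0,\Theta]$, which contains $E_p$ w.h.p. So $E_p$ converges to its fixed point. The measures $\sigma_p$ have bounded mass and support w.h.p., and hence converge to a deterministic $\sigma$.

By (b), $\sigma$ gives no mass to $[1,\infty)$. By (a) and $\|(L-L_\eta)a\|^2\ge0$, we have $\int h\,d\sigma\preceq\Theta$, using the lower semicontinuity of $h$. Letting $\eta\to0$ gives $E(t)\preceq\int(1-x)^{-1}d\sigma\preceq\Theta$. Both sides of the fixed-point equation are thus analytic in $t\in(0,1)$, and the equation extends to that interval. □

**Proof of Theorem 2.** Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Every rank-$r$ projector $P$ satisfies

$$\|P-P_s\|_F^2=2\sum_{i=1}^r\theta_i^{-1}\|(I-P)Le_i\|^2. \tag{11}$$

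It suffices to bound $\|(I-P)La\|^2$ for a fixed unit vector $a$.

*Lower bound.* Use the Haar prior, and let $P$ be any estimator. Let $\mathcal D$ be generated by $Y$ and the randomization of $P$. By Lemma 2, Lemma 3 applies with $\epsilon=C\delta^{1/4}$ for small $\delta$. The operator $g(\mathcal T)^*Ph(\mathcal T)$ has rank at most $r^2$ and norm at most $C/\eta$ w.h.p. Hence

$$\|PL_\eta\|_F^2\le C\delta^{1/4}/\eta+o_p(1).$$

Together with Lemma 4(a), this gives

$$\begin{aligned}\|(I-P)La\|^2&\ge2\langle(I-P)La,L_\eta a\rangle-\|L_\eta a\|^2\\&\ge a^\top\Big(\int h\,d\sigma\Big)a-C\delta^{1/8}\eta^{-1/2}-o_p(1).\end{aligned}$$

On $[0,1)$, we have $t/(1-tx)\le h(x)+(1-g(x))/(1-t)$. By Lemma 4(b), for $\eta<1/6$,

$$\int h\,d\sigma\succeq E(t)-\frac{C\eta}{1-t}I .$$

Lemmas 4(c) and 1(a) give $E(t)\succeq\Psi_t^k(0)$ for every $k$, and this last bound does not depend on $\delta$. Let $\delta\to0$, $\eta\to0$, $t\to1$ and $k\to\infty$, in that order. We obtain

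$$\|(I-P)La\|^2\ge a^\top E_*a-o_p(1).$$

By (11), the Bayes error, and therefore $R_p^*$, has lower limit at least $2\operatorname{tr}(\Theta^{-1}E_*)$.

*Upper bound.* Suppose $P$ is obtained by PCA within a $d$-dimensional space $\mathcal V$. Suppose it uses $m_0\to\infty$ columns that are independent of $\mathcal V$, where $d\le Cm_0$. The compressed sample covariance differs from the compression of $I+LL^\top$ by at most $C\sqrt{d/m_0}+o_p(1)$ in norm (Vershynin, 2018, Theorem 4.6.1). Since $P$ maximizes explained sample variance and $P_{\mathcal V}L$ has rank at most $r$,

$$\|(P_{\mathcal V}-P)L\|_F^2\le C\sqrt{d/m_0}+o_p(1). \tag{12}$$

Fix $s\in(0,1)$. Take $\delta$ and a rational $\eta$ small enough for Lemma 1(b) to hold with $y'=y/(1-\sqrt\eta)$. Apply Lemma 4 to the training columns in Step 2, whose aspect ratio tends to $y'$.

We claim that $E(t)\preceq E_s$ for all $t\in(0,1)$. This holds for small $t$, since $E_s\succ0$, and it is a closed condition. Whenever it holds,

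$$E(t)=\Psi_{t,\delta}(E(t))\preceq t\Psi_{1,\delta}(E_s)\preceq tE_s\prec E_s .$$

So the condition is also open, and the claim follows. Thus $\int(1-x)^{-1}d\sigma\preceq E_s$, and Lemma 4(a) gives $\|L_\eta a\|^2\le a^\top E_sa+o_p(1)$.

By (10), $L-L_\eta=\mathcal G^{1/2}W$. Here $W$ lies in the spectral subspace of $\mathcal S$ for $[1-\eta,\infty)$, and $\|W\|_F\le C$ w.h.p. Choose a configuration with these $\delta,\eta$ whose operators satisfy

$$\|\mathcal S'-\mathcal S\|\le\eta^2,\qquad\|\mathcal G'^{1/2}-\mathcal G^{1/2}\|\le\eta$$

w.h.p. The algorithm uses this configuration for all large $p$. Let $\mathcal V$ be its subspace.

By the Davis–Kahan theorem, $W$ is within $C\eta$ of the spectral subspace of $\mathcal S'$ for $[1-2\eta,\infty)$. Hence $\|(I-P_{\mathcal V})La\|\le\|L_\eta a\|+C\eta$. By Weyl's inequality and Lemma 4(b) at level $3\eta$, we have $\dim\mathcal V\le C\eta m$. Apply (12) in Step 2, and again in Step 3, where $d/m_0\to0$. This gives

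$$\|(I-\widehat P_{\rm fh})La\|^2\le a^\top E_sa+C\eta^{1/4}+o_p(1). \tag{13}$$

Now let $\eta\to0$ and $s\to1$. The bound holds for almost every $x_0$ and along every sequence $(O,O')$, because these rotations preserve Assumption 3. The loss is bounded, so (11) gives the matching upper bound on $R_p(\widehat P_{\rm fh})$.

*Threshold.* Let $A=\Theta-E_*$. If $\nu_{\rm s}\ne0$, then $A\neq0$ by (8). Suppose that $\nu_{\rm s}=0$ and $A\ne0$. Then (8) gives $A\preceq\int\Gamma Q_A\Gamma\,d\rho$. Therefore

$$y\|Q_A\|_F^2<\operatorname{tr}(AQ_A)\le\Lambda\|Q_A\|_F^2,$$

and $\Lambda>y$.

Conversely, suppose $\Lambda>y$. For large $k$, the self-adjoint map $V\mapsto\int_{\|\Gamma\|\le k}\Gamma V\Gamma\,d\rho$ on symmetric matrices has top eigenvalue $\lambda>y$. Replacing $V$ by $|V|$ does not decrease its quadratic form, so there is a top eigenvector $V\succeq0$ with $\|V\|_F=1$. For small $\varepsilon>0$, (8) gives

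$$\Theta-\Psi(\Theta-\varepsilon V)\succeq\frac{\lambda\,\varepsilon V}{(y+k\varepsilon)(1+\varepsilon)}\succeq\varepsilon V .$$

By monotone iteration, $E_*\preceq\Theta-\varepsilon V$. For $r=1$, we have $\Lambda=\theta^2\int\Phi^2d\rho$, which yields (5). □

**Proof of Theorem 1.** We use the following consequence of Hachem et al. (2013, Theorem 1.1). Let $M$ be deterministic with $\|M\|\le b\sqrt n$. Suppose that the spectral distribution of $MM^\top/n$ converges to $H$, and that its spectral measure in the directions $U$ converges to $\omega$. Then Assumption 3 holds, and for large $|z|$,

$$\int\frac{\rho(dx)}{z-x}=a(z)\int\frac{H(dt)}{\tau(z)-t},\qquad\int\frac{\nu(dx)}{z-x}=a(z)\int\frac{\omega(dt)}{\tau(z)-t}. \tag{14}$$

Here $a(z)=1-c\int(z-x)^{-1}\rho(dx)$ and $\tau(z)=za(z)^2-(1-c)a(z)$.

Every sequence of deterministic instances with $\|M\|\le b\sqrt n$ has a subsequence along which $H$ and $\omega$ exist. By the proof of Theorem 2, the gap between $R_p(\widehat P_{\rm fh})$ and the Haar Bayes error therefore tends to zero uniformly over these instances.

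For random $M$, condition on its unrotated value. The error of $\widehat P_{\rm fh}$ is at most the average of the conditional worst-case errors. The benchmark $R_p^*$ is at least the average of the conditional Bayes errors. The event $\|M\|>b\sqrt n$ contributes $o(1)$. □

**Proof of Theorem 3.** Put $\vartheta=(\theta-\gamma)_+/(1+\gamma)$. Condition (6) reads $\theta^2/y>1-\vartheta^2/c$.

Take any sequence of instances. Rescaling $S_{\rm mix}$ does not change $\chi^2$, so divide it by $1+\gamma$. Its population covariance becomes $T=(I+\theta uu^\top+\Sigma_\mu)/(1+\gamma)$. Along a subsequence, the spectral distribution of $T$ converges to some $H$ on $(0,1]$. Its spectral measure at $u$ converges to some $\omega$ with mean at least $(1+\theta)/(1+\gamma)$.

The anisotropic Marchenko–Pastur law (Rubio & Mestre, 2011, Theorem 1) gives Assumption 3. It also gives, for small $s>0$,

$$z=\frac1s+c\int\frac{t\,H(dt)}{1-ts},\qquad\int\frac{z\,\rho(dx)}{z-x}=\int\frac{H(dt)}{1-ts},\qquad\int\frac{z\,\nu(dx)}{z-x}=\int\frac{\omega(dt)}{1-ts}, \tag{15}$$

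where the first equation defines $z=z(s)$. We claim that

$$(1+\chi^2)^{-1}\le(1-\vartheta^2/c)_+ . \tag{16}$$

This is trivial if $\vartheta=0$ or $\nu_{\rm s}\neq0$, so assume neither.

Put $v=s/(1-s)$ and $a_k=\int\{ts/(1-ts)\}^kH(dt)\le v^k$. For $0<v<c^{-1/2}$, we have $z'(s)=-s^{-2}(1-ca_2)<0$. By the support criterion of Silverstein & Choi (1995), $z(s)$ lies to the right of $\operatorname{supp}\rho$ throughout this range. So the two integrals against $\rho$ and $\nu$ in (15) are analytic there. The right sides are power series in $s$ with nonnegative coefficients. By Pringsheim's theorem, they converge, and (15) holds on the whole range.

Let $k_v(x)=z/\{(1+v)(z-x)\}$. Since $\int t^k\omega(dt)\ge(1+\vartheta)^k$, convergence forces $\vartheta\le\sqrt c$, and

$$\int k_v\,d\nu\ge\frac1{1-\vartheta v}.$$

Differentiating the middle identity in (15) gives

$$(1+v)^2\int k_v^2\,d\rho=1+a_1+\frac{(1+ca_1)(a_1+a_2)}{1-ca_2}\le\frac{(1+v)^2}{1-cv^2}.$$

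By the Cauchy–Schwarz inequality, $1+\chi^2\ge(1-cv^2)/(1-\vartheta v)^2$. Letting $v\uparrow\vartheta/c$ proves (16). Under (6), condition (5) thus holds for every subsequential limit. Applying Theorem 2 to a worst-case sequence for $\widehat P_{\rm fh}$ proves the first assertion.

If (6) fails, then $\vartheta<\sqrt c$. Take $\Sigma_\mu=\min(\gamma,\theta)(I-uu^\top)$. Up to scale, $T=I+\vartheta uu^\top$, so $H=\delta_1$ and $\omega=\delta_{1+\vartheta}$. Now $z=(1+v)(1+cv)/v$. Equation (15) and partial fractions give

$$\int k_vk_{v'}\,d\rho=\frac1{1-cvv'},\qquad\int k_v\,d\nu=\frac1{1-\vartheta v}.$$

With $k_0=1$, the measures $\nu$ and $k_{\vartheta/c}\,\rho$ have the same Stieltjes transform, so they coincide. Thus $1+\chi^2=(1-\vartheta^2/c)^{-1}$, and (5) fails. All rotations of this instance belong to the class, so the minimax error tends to $2$. □

**Proof of Theorem 4.** Let $w=\min(1,1/c)$, and define

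$$d(w')=\theta(1-w')+\big(\sqrt{\theta w'}-\sqrt\gamma\big)_+^2 .$$

This function is nonincreasing on $[0,1]$. Solving $d(w)=\gamma$ for $\theta$ shows that $d(w)<\gamma$ if $\theta<\kappa(c)\gamma$, and $d(w)>\gamma$ if $\theta>\kappa(c)\gamma$. Write the unlabeled factor term as $\sqrt{n\theta_n}\,uv^\top$, where $\|v\|=1$ and $\theta_n\xrightarrow{P}\theta$. By (14), $\nu=\rho$ if and only if $\omega=H$.

Suppose $d(w)<\gamma$. Let $w_p=\min(1,n/p)$. Choose $T\in\mathbb R^{p\times n}$ with all $\min(p,n)$ singular values equal to one and $T^\top u=\sqrt{w_p}\,v$. With $\beta=\min(\sqrt\gamma,\sqrt{\theta w})$, set

$$B=\sqrt n\,\big(\beta T-\sqrt{\theta_n}\,uv^\top\big).$$

The nonzero eigenvalues of $B^\top B/n$ are among $\beta^2$ and $\beta^2+\theta_n-2\beta\sqrt{\theta_nw_p}$. The latter converges to $d(w)$, so $B$ is admissible w.h.p. Set $B=0$ when it is not.

On the admissible event, $MM^\top/n=\beta^2TT^\top$. Hence $H=\omega=(1-w)\delta_0+w\delta_{\beta^2}$, and $\nu=\rho$. The class is closed under rotations. By Theorem 2 and Remark 2, no estimator has a smaller limiting worst-case error than labeled PCA, which attains the stated value.

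Suppose $d(w)>\gamma$. Condition on $(F',B)$, and discard the event $|\theta_n-\theta|>n^{-1/4}$. Take a worst-case sequence of the remaining deterministic instances for $\widehat P_{\rm fh}$, and pass to limits $H,\omega$. By interlacing and the rank bound, $H$ is supported on $[0,\gamma]$ and $w':=1-H(\{0\})\le w$.

Assume that $\omega=H$. Let $\Pi_0$ and $\Pi_1$ be the spectral projectors of $MM^\top/n$ for $[0,\varepsilon]$ and $(\varepsilon,\gamma+\varepsilon]$, where $\varepsilon>0$ is not an atom of $H$. Then

$$\gamma\ge\Big\|\frac{Mv}{\sqrt n}-\sqrt{\theta_n}\,u\Big\|^2\ge\big(\sqrt{\theta_n}\|\Pi_0u\|-\sqrt\varepsilon\big)_+^2+\big(\sqrt{\theta_n}\|\Pi_1u\|-\sqrt{\gamma+\varepsilon}\big)_+^2 .$$

Letting $p\to\infty$ and then $\varepsilon\to0$ gives $\gamma\ge d(w')\ge d(w)$, a contradiction. Hence $\nu\ne\rho$.

Let $E_0=y(1+\theta)/(\theta+y)<\theta$ be the fixed point for labeled PCA, and put $Q=(1-D_{E_0})/y>0$. The function $\mathsf e(\cdot,Q)$ is strictly increasing and strictly concave. Since $\nu\neq\rho$, Jensen's inequality gives $\Psi(E_0)<\mathsf e(\theta,Q)=E_0$. Therefore $E_*<E_0$, and Theorem 2 completes the proof. □
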